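# Silent Routing at the Centralized Rate: Distributed Learning in Acyclic Networks with End-to-End Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A job crosses an acyclic network with $M$ links and $N$ routes, where $N$ may be exponential in $M$. Each node that handles the job picks the next link and later learns the total cost of the route. The nodes are *silent*: jobs carry no header, and there are no control messages. We prove that silent nodes can achieve regret $120\sqrt{MT\log N}+\mathrm{poly}(M)\log^2T$ over $T$ rounds, on every acyclic network and against every oblivious adversary. Up to a universal constant, the leading term is the near-minimax bound for a central controller that selects whole routes. The same bound holds against adaptive adversaries if the nodes share secret randomness.

Without such randomness, adaptivity changes the answer exponentially. On an explicit network with $N=2^{\Theta(M)}$ routes, an adaptive adversary forces every silent policy to suffer regret $\Omega(\min\{T/M^3,\sqrt{NT}\})$.

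## 1 Introduction

A packet is forwarded by a sequence of routers. An inference request is passed along a pipeline of servers. In both cases, several agents each make one decision, and only the combined result can be measured.

Hou [1] modeled such a system as a tree with $L$ stages and identified a difficulty beyond exploration and exploitation, called *education*: an agent can improve only if the agents before it send it jobs. Hou's $\epsilon$-EXP3 algorithm attaches a probability to each job and has regret $O(T^{L/(L+1)})$. A network is handled by unrolling its routes into a tree, which can be exponentially larger than the network.

When costs add over links, a central controller does much better. With the same end-to-end feedback, it achieves regret $O(\sqrt{MT\log N})$ on $M$ links and $N$ routes [2]. In the worst case over networks, this is optimal up to a factor $\sqrt{\log M}$ [3]. This paper asks how much of that performance survives when the agents exchange no messages at all.

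There are two obstacles. First, routes merge, so a node sees only part of the traffic from which its successors learn. It cannot tell which of its links lead to nodes that still need education. Second, although the root could signal instructions through its routing choices, each signal wastes rounds. Sending new instructions every $B$ rounds wastes order $T/B$ rounds, while the usual bound for acting on stale instructions is of order $\sqrt{BT}$. This approach gives $T^{2/3}$.

We prove the following bounds for silent policies. The upper bounds hold on every acyclic network and omit an additive $\mathrm{poly}(M)\log^2T$.

| Randomness | Adversary | Regret | Result |
|---|---|---|---|
| shared and secret | adaptive | at most $120\sqrt{MT\log N}$ | Theorem 1 |
| private | oblivious | at most $120\sqrt{MT\log N}$ | Theorem 2 |
| private | adaptive | $\Omega(\min\{T/M^3,\sqrt{NT}\})$ on a network with $N=2^{\Theta(M)}$ | Theorem 3 |

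Theorem 2 is the main result. It uses the feedback and regret definition of [1], and it does not use the attached probability. Theorem 3 shows that education can have an exponential price, with no restriction on the form of the silent policy.

In our algorithm, the root occasionally signals a *menu* of $O(M)$ routes. Between signals, the nodes hold *duels* between random pairs of menu routes. A duel needs no communication, because any node that has to decide it lies on both routes and has seen the measurements of both. We show that by the time a menu becomes stale, the duels have earned enough to pay both for its staleness and for signaling a new one. The cost of signaling therefore disappears from the leading term.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 develops announcements and menus. Sections 5 and 6 prove the upper bounds, Section 7 proves the lower bound, and Section 8 concludes.

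## 2 Related Work

**Hierarchies of learners.** Besides $\epsilon$-EXP3, Hou [1] proves an $\Omega(T^{(L-1)/L})$ lower bound for time-homogeneous oracle policies. Our policies lie outside that class. Corral [4] combines bandit learners by passing them importance-weighted feedback. Kao, Wei and Subramanian [5] obtain $\sqrt T$ regret in hierarchies without communication, for stochastic rewards and with a factor exponential in the depth. Zhang et al. [6] study hierarchical inference with estimators that use recursively computed feedback probabilities.

**Online shortest paths.** Awerbuch and Kleinberg [7] studied adversarial routing with end-to-end feedback and obtained regret of order $T^{2/3}$. We use their barycentric spanners. Near-optimal centralized algorithms are given in [2, 3, 8].

For Markov decision processes with aggregate feedback, Lancewicki and Mansour [9] update each state separately, but compute visit probabilities and bonuses from the entire policy. Levy et al. [10] give a model-free method based on visit counts. These works concern a single learner that observes whole trajectories.

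**Implicit communication.** Signaling through actions is an established technique in multiplayer bandits [11, 12, 13]. Bubeck et al. [12] combine slow and fast players, and also separate oblivious from adaptive adversaries. Our removal of shared randomness is Newman's argument [14]; Gan [13] likewise uses a short index into a public table. In those problems every player acts in every round. Here a node acts only when others send it a job.

**Other tools.** We use mirror descent with route entropy, the added logarithmic barrier of [15], and spectral sparsification [16]. The new ingredients are the duels, the menus that let duels pay for announcements, and the lower-bound construction.

## 3 System Model

The network is a directed acyclic multigraph with root $r$, destination $o$ and $M$ links. A *route* is a path from $r$ to $o$, identified with its indicator vector in $\{0,1\}^M$. There are $N$ routes, and every link lies on one. All nodes know the graph, the horizon $T\ge2$ and the index of the current round.

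In round $t$, the adversary picks $c_t\in\mathbb R^M$ such that $\langle c_t,P\rangle\in[0,1]$ for every route $P$. We call such a vector *admissible*. A job then starts at $r$, and each node that holds it selects an outgoing link. Let $P_t$ be the resulting route. Every node on $P_t$ learns $y_t=\langle c_t,P_t\rangle$.

**Definition 1.** A policy is *silent* if each node's choice depends only on the round index, its randomness, and its record of the rounds in which it held a job, the links it chose and the costs it learned.

A silent node does not even need to see the link on which a job arrived. With *private* randomness, the nodes' coins are independent. With *shared* randomness, all nodes read one tape with an independent entry for each round. The current and future entries are hidden from the adversary.

An *oblivious* adversary fixes $c_1,\dots,c_T$ in advance. An *adaptive* adversary may choose $c_t$ at random, based on earlier routes and cost vectors. Both know the policy. The regret is
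$$\mathrm{Reg}=\max_P\ \mathbb E\sum_{t=1}^T\langle c_t,P_t-P\rangle .$$

The tree model of [1] is a special case: put each leaf's cost on the link entering it, and merge the leaves into $o$. If every internal node branches, then $M<2N$, and our leading term is $O(\sqrt{NT\log N})$ at every depth.

A *cut node* is a node other than $r$ and $o$ that lies on every route. The cut nodes divide the network into *blocks* in series. Each block is a network without cut nodes, and its root receives every job.

## 4 Preliminary: Announcements and Menus

We treat a single block with $N\ge2$ until the last step of the proof of Theorem 1. Number the nodes other than $o$ as $1,\dots,n$ in topological order, and give $o$ the number $n+1$. Then $r=1$ and $n\le M$.

**Lemma 1.** *Let $2\le j\le n$. If nodes $1,\dots,j-1$ know a bit, then in one round they can make the job visit $j$ exactly when the bit is 1, whatever the other nodes do. Hence the root can announce a bit to all nodes in $n-1$ prearranged rounds.*

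*Proof.* Fix in advance one route through $j$ and one that avoids $j$. The informed nodes follow the route indicated by the bit. The first node numbered at least $j$ that the job reaches is then $j$ in the first case, and a later node in the second. From a later node, $j$ is unreachable. To announce a bit, apply this for $j=2,\dots,n$. ∎

A *menu* is a list of $K\le6M$ routes $Q_1,\dots,Q_K$, with repetitions allowed, and integers $m_k\in[1,6MT]$. It defines probabilities $\mu_k=m_k/\sum_lm_l$. A menu can be encoded in $b=6M(M+\lceil\log_2(6MT+1)\rceil)$ bits. Set
$$A=M(b+2),\qquad \eta=\frac1{60}\sqrt{\frac{\log N}{MT}},\qquad \kappa=1152\,\eta,\qquad \beta=2^{24}M^7A .$$
The quantity $A=O(M^3\log T)$ will bound the expected number of rounds needed to replace a menu.

Let $\mathcal X$ be the convex hull of the routes, which is the set of unit flows. Let $\mathcal V$ be the span of the differences of routes. Write $i(e)$ for the tail of link $e$. For any vector $x$, write $x(i)$ for its sum over the links leaving node $i$. On positive flows, define
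$$H(x)=\sum_e x(e)\log\frac{x(e)}{x(i(e))},\qquad R(x)=\frac{H(x)}\eta-\beta\sum_e\log x(e).$$
The route distribution $p_x(P)=\prod_{e\in P}x(e)/x(i(e))$ has mean $x$ and entropy $-H(x)$. Therefore $-\log N\le H\le0$. Let $D$ be the Bregman divergence of $R$.

For a positive $x\in\mathcal X$ and $h\in\mathcal V$, put
$$\sigma(h)^2=\sum_ex(e)\Big(\frac{h(e)}{x(e)}-\frac{h(i(e))}{x(i(e))}\Big)^2,\qquad \varepsilon(h)=\max_e\frac{|h(e)|}{x(e)},$$
and define a norm on $\mathcal V$ by
$$\|h\|_x^2=\sigma(h)^2/\eta+\beta\,\varepsilon(h)^2 .$$

The next lemma bounds the loss from keeping $x$ fixed while costs accumulate.

**Lemma 2.** *Let $\ell$ be a linear functional on $\mathcal V$ with $\rho:=\max_{\|h\|_x\le1}\ell(h)\le2\sqrt A$. Let $x^+$ minimize $\ell(y-x)+D(y,x)$ over positive $y\in\mathcal X$. Then, for every positive $u\in\mathcal X$,*
$$\ell(x-u)\le D(u,x)-D(u,x^+)+2\rho^2 .$$

*Proof.* See Appendix A. ∎

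A single menu can represent both $x$ and every small move away from it.

**Lemma 3.** *For every positive $x\in\mathcal X$, there are a menu and linear functionals $\alpha_1,\dots,\alpha_K$ on $\mathcal V$ such that, for all admissible $c$ and all $h\in\mathcal V$:*

(a) $\sum_k\mu_k\langle c,Q_k\rangle\le\langle c,x\rangle+1/T$;

(b) $\sum_k\alpha_k(h)Q_k=h$ *and* $\sum_k\alpha_k(h)=0$;

(c) $\sum_k\alpha_k(h)^2/\mu_k\le72\eta\|h\|_x^2$;

(d) $|\alpha_k(h)|/\mu_k\le\|h\|_x/(64\sqrt A)$ *for every $k$.*

*Proof.* See Appendix B. ∎

## 5 Policy with Shared Randomness

The policy runs in *epochs*. During an epoch, the root holds a flow $x$, and all nodes know its menu. Each menu entry $k$ has a score $z_k$, which starts at zero and is stored by the nodes on $Q_k$.

In each round, the tape supplies five independent variables: a fair coin, two indices $k,l\sim\mu$, a uniform $\xi\in[-1,1]$ and a uniform $\zeta\in[0,1]$. The indices are generated from uniform variables using the current menu. The coin selects one of two modes.

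- **Measurement mode.** The job follows $Q_k$. The nodes on $Q_k$ add $2\cdot\mathbf 1\{y_t\ge\zeta\}/\mu_k$ to $z_k$.
- **Duel mode.** The *winner* is $Q_k$ if $\kappa(z_k-z_l)<\xi$, and is $Q_l$ otherwise. A node that receives the job and lies on both routes follows the winner. A node that lies on only one follows that one. No score changes.

A node that receives a job not covered by these rules forwards it arbitrarily.

The root lies on every route and so holds every score. It computes
$$\ell_z(h)=\sum_k\alpha_k(h)z_k,\qquad \rho(z)=\max_{\|h\|_x\le1}\ell_z(h).$$
It replaces the menu once $\rho(z)^2\ge A$. The other nodes cannot predict that moment, so the root must interrupt them.

For this purpose, the rounds after an announcement are divided into *frames*. A frame ends with its $n$-th measurement round. In the $j$-th measurement round of each frame, node $j\ge2$ compares whether it received the job with whether it lies on $Q_k$. A mismatch tells it that the epoch ends with this frame.

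In a *regular frame*, everyone follows the two modes. In an *alarm frame*, nodes $1,\dots,j-1$ use Lemma 1 to cause a mismatch in the $j$-th measurement round, for each $j\ge2$. The other choices made in an alarm frame do not matter.

**Algorithm 1: Menu-Duel** (stopped after $T$ rounds)

1. The root sets $x\leftarrow\arg\min_{\mathcal X}R$.
2. The root announces the menu of $x$ from Lemma 3, using $(n-1)b$ rounds. All scores are set to zero.
3. While $\rho(z)^2<A$, run one regular frame.
4. Run one alarm frame, in which the root leaves its scores unchanged.
5. The root sets $x\leftarrow\arg\min_{y\in\mathcal X}\{\ell_z(y-x)+D(y,x)\}$. Go to step 2.

**Remark 1.** Measurements provide both exploration and education. Duels exploit recent measurements at a rate $\kappa$ larger than the root's rate $\eta$. This excess produces the surplus that pays for announcements.

We first check that the nodes stay consistent.

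**Lemma 4.** *Menu-Duel is silent, and all nodes agree on the epochs. Throughout the regular frames, all copies of each score agree, every duel job follows the winner, and $\rho(z)\le2\sqrt A$.*

*Proof.* Frame boundaries are read from the tape. In a regular frame, every measurement job follows $Q_k$. Thus there is no mismatch, and all nodes on $Q_k$ make the same update.

In a duel, suppose the job is at a node on the winner, as it is initially. If the node lies on both routes, it knows both scores and identifies the winner. Otherwise the only route it can follow is the winner. So the job stays on the winner.

In an alarm frame, induction on $j$ shows that nodes $1,\dots,j-1$ know of the alarm before the $j$-th measurement round. Lemma 1 then lets them alert node $j$. All nodes therefore start the next announcement together.

By Lemma 3(d), one measurement changes $\rho$ by at most $1/(32\sqrt A)$. A regular frame begins with $\rho<\sqrt A$ and has $n\le A$ measurements, so $\rho\le2\sqrt A$ throughout. ∎

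To track what the duels earn, define
$$\psi(s)=\max_{|a|\le1}\Big(as-\frac{a^2}{2\kappa}\Big),\qquad \Psi(z)=\frac14\sum_{k,l}\mu_k\mu_l\,\psi(z_k-z_l).$$
The derivative $\psi'(s)$ is $\kappa s$ clipped to $[-1,1]$, and $\Psi(0)=0$. Write $\mathbb E_t$ for expectation given the past and $c_t$. Write $\Delta$ for the change of a quantity during round $t$.

**Lemma 5.** *In every round of a regular frame, $\mathbb E_t[\Delta\ell_z(h)]=\langle c_t,h\rangle$ for all $h\in\mathcal V$, and*
$$\mathbb E_t[y_t]\le\langle c_t,x\rangle-\mathbb E_t[\Delta\Psi]+3\kappa M+1/T .$$

*Proof.* Let $C_k=\langle c_t,Q_k\rangle$. Entry $k$ is measured with probability $\mu_k/2$, so $\mathbb E_t[\Delta z_k]=C_k$. The first claim follows from Lemma 3(b).

A duel between $k$ and $l$ has expected cost
$$\tfrac12(C_k+C_l)-\tfrac12\psi'(z_k-z_l)(C_k-C_l).$$
Averaging over the indices and the mode gives
$$\mathbb E_t[y_t]=\sum_k\mu_kC_k-\langle\nabla\Psi(z),C\rangle .$$

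A measurement of $k$ changes $z_k$ by at most $2/\mu_k$. The pairs affected have total weight at most $2\mu_k$, and $\psi'$ is $\kappa$-Lipschitz. Hence $\Delta\Psi\le\langle\nabla\Psi(z),\Delta z\rangle+\kappa/\mu_k$ in that event. Taking expectations,
$$\mathbb E_t[\Delta\Psi]\le\langle\nabla\Psi(z),C\rangle+\kappa K/2 .$$
Combine the last two displays with $K\le6M$ and Lemma 3(a). ∎

The next lemma shows that these earnings exceed the loss $2\rho^2$ in Lemma 2.

**Lemma 6.** *If $\rho(z)\le2\sqrt A$, then $\Psi(z)\ge4\rho(z)^2$.*

*Proof.* Write $\rho=\rho(z)$. Choose $h$ with $\|h\|_x=4\rho$ and $\ell_z(h)=4\rho^2$, and let $f_k=\alpha_k(h)/\mu_k$. Lemma 3 gives
$$\sum_k\mu_kf_k=0,\qquad |f_k|\le\tfrac18,\qquad \sum_k\mu_kf_k^2\le72\eta\cdot16\rho^2=\kappa\rho^2 .$$
We may therefore take $a=4(f_k-f_l)$ in the definition of $\psi(z_k-z_l)$. This yields
$$\Psi(z)\ge2\sum_k\mu_kf_kz_k-\frac4\kappa\sum_k\mu_kf_k^2\ge8\rho^2-4\rho^2 .\qquad∎$$

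**Theorem 1.** *On every acyclic network, there is a silent policy with shared randomness such that, against every adaptive adversary,*
$$\mathrm{Reg}\le120\sqrt{MT\log N}+O\big(M^{11}\log^2(MT)\big).$$

*Proof.* First consider one block, running Menu-Duel. Fix a route $P$. Let $x^\circ$ be the average of $M$ routes, one through each link, and set $u=(1-1/T)P+x^\circ/T$. Comparing with $u$ instead of $P$ changes the regret by at most 1.

Let $x_j$ be the flow of epoch $j$. Since $u(e)\ge1/(MT)$ and $x_1$ minimizes $R$,
$$D(u,x_1)=R(u)-R(x_1)\le\frac{\log N}\eta+\beta M\log(MT).\tag{1}$$

Let $\ell_j,\rho_j,\Psi_j$ be the values after the last regular round of epoch $j$. They are zero if the epoch has no regular round. For the last epoch, define $x_{j+1}$ by step 5 even if that step is not reached.

Whether a round is regular, and which epoch it belongs to, is determined before its tape entry is read. The root has finitely many reachable states, so all the quantities here are bounded. Summing Lemma 5, and then applying Lemmas 2 and 6, gives
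$$\begin{aligned}
\mathbb E\sum_{t\text{ regular}}\big(y_t-\langle c_t,u\rangle\big)
&\le3\kappa MT+1+\mathbb E\sum_j\big[\ell_j(x_j-u)-\Psi_j\big]\\
&\le3\kappa MT+1+D(u,x_1)-2\,\mathbb E\sum_j\rho_j^2 .
\end{aligned}\tag{2}$$

Each remaining round contributes at most 1 to the regret. The first announcement takes at most $A$ rounds. Given the past, an alarm frame and the following announcement take at most $2n+(n-1)b\le A$ rounds in expectation. They occur after epoch $j$ only if $\rho_j^2\ge A$. The expected number of remaining rounds is therefore at most $A+\mathbb E\sum_j\rho_j^2$.

The negative term in (2) cancels this sum. Using (1), we obtain
$$\mathrm{Reg}\le\frac{\log N}\eta+3456\,\eta MT+\beta M\log(MT)+A+2 .$$
The first two terms total $117.6\sqrt{MT\log N}$. The others are $O(M^{11}\log^2(MT))$.

For a general network, run a separate copy in each block, with independent tapes and the block's own parameters $M_i,N_i$. A block with one route needs no algorithm.

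In round $t$, the cost incurred outside block $i$ does not depend on that block's current or future tape entries. Add this cost to each link leaving the block's root. The block then faces admissible cost vectors from an adaptive adversary, and the added amount cancels in its regret.

Regret against a fixed route is the sum of the blocks' regrets against its pieces. Since $\sum_iM_i=M$ and $\prod_iN_i=N$, the Cauchy–Schwarz inequality gives $\sum_i\sqrt{M_i\log N_i}\le\sqrt{M\log N}$. Also $\sum_iM_i^{11}\le M^{11}$, which completes the proof. ∎

## 6 Policy with Private Randomness

Announcing a whole tape would take too long. Following Newman [14], we build a table of tapes into the policy and announce only an index. The adversary may know the table.

**Theorem 2.** *On every acyclic network, there is a silent policy with private randomness such that, against every oblivious adversary,*
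$$\mathrm{Reg}\le120\sqrt{MT\log N}+O\big(M^{11}\log^2(MT)\big).$$
*Only the root and the cut nodes randomize, and each uses $O(\log(MT))$ random bits in total.*

*Proof.* Let $S=MT^2$. In the policy of Theorem 1, round each $\zeta$ up to a multiple of $1/S$. This changes a given test $y_t\ge\zeta$ with probability at most $1/S$. There are at most $MT$ tests over all blocks, so the expected total cost changes by at most 1.

Define the *pattern* of a cost sequence as the array of bits $\mathbf 1\{\langle c_t,P\rangle\ge a/S\}$, over all $t$, $P$ and $a=1,\dots,S$. The pattern and the tapes determine all routes. They also determine
$$F=\sum_t\lfloor Sy_t\rfloor/S\in[0,T],$$
and the true total cost lies between $F$ and $F+1$.

Any $m$ affine threshold tests on $\mathbb R^M$ have at most $\sum_{i\le M}\binom mi\le(m+1)^M$ joint outcomes. Hence there are at most $(NS+1)^{MT}$ patterns.

Let $J$ be the least power of two with $J\ge M^2T^3\log(NS+1)$. Draw $J$ independent tapes for each block. For a fixed pattern, let $\bar F$ be the average of $F$ over all ways of choosing one tape per block. Then $\mathbb E\bar F=\mathbb EF$. There are at most $MJ$ tapes, and changing one changes $\bar F$ by at most $T/J$. McDiarmid's inequality gives
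$$\Pr(\bar F>\mathbb EF+1)\le\exp\Big(-\frac{2J}{MT^2}\Big)\le(NS+1)^{-2MT}.$$
By a union bound, some table satisfies $\bar F\le\mathbb EF+1$ for every pattern. Fix such a table.

The root of each block now draws a uniform index in $\{1,\dots,J\}$. During the first $M\log_2J$ rounds, all blocks announce their indices in parallel by Lemma 1. They then run the policy on the chosen tapes.

Pad the remaining cost sequence with zeros to length $T$. This sequence is independent of the indices, so its expected cost exceeds that under Theorem 1's policy by at most 3. Since $N\le2^M$, we have $\log_2J=O(\log(MT))$. The initial rounds therefore add $O(M\log(MT))$ to the regret. ∎

## 7 Regret Lower Bound and the Price of Education

An adaptive adversary can read the announced indices from the routes. We now show that no other use of private randomness avoids failure. The adversary below makes all downstream choices look alike, so that upstream nodes cannot discover where education is needed.

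The network $G_d$ has junctions $a_1=r,a_2,\dots,a_{d+1}$, gates $g_{j,0}$ and $g_{j,1}$ for $1\le j\le d$, and a last node $w$.

- For $j\le d$, junction $a_j$ has a link to each gate of stage $j$.
- Each gate of stage $j$ has a *continuing* link to $a_{j+1}$ and an *exit* link to $o$.
- Junction $a_{d+1}$ has one link, to $w$. Node $w$ has two links to $o$, labeled 0 and 1.

Thus $M=6d+3$ and $N=2^{d+2}-2$.

Fix a silent policy with private randomness. In this section, nodes may also observe the incoming link. The costs below take finitely many values. By Kuhn's theorem [17], we may assume that each node draws its link afresh from a distribution determined by its observations and earlier choices. The gates and $w$ have one incoming link each, so the adversary can compute their distributions before each round.

The adversary has parameters $s\in\{0,1\}^d$, $\tau\in\{0,1\}$ and $\delta\in[0,1/16]$. Call $g_{j,s_j}$ *open* and the other gate of stage $j$ *closed*. Let $\theta_t(j)$ be the probability that this closed gate would continue if it received job $t$. Let $\phi_t$ be the probability that $w$ would choose link $\tau$. Call round $t$ *quiet* if $\theta_t(j)\le1/d$ for every $j$.

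In each round, the adversary draws independent bits with the following means.

| Link | Mean of its bit |
|---|---|
| either link of an open gate | $1/2$ |
| continuing link of the closed gate of stage $j$ | $1-\theta_t(j)/2$ |
| exit link of that gate | $(1-\theta_t(j))/2$ |
| link $\tau$ of $w$, in a quiet round | $1/2-\delta(1-\phi_t)$ |
| link $1-\tau$ of $w$, in a quiet round | $1/2+\delta\phi_t$ |
| either link of $w$, in other rounds | $1/2$ |

Regard $w$ as stage $d+1$. An exit link of stage $j$ also carries a fresh fair bit for each of the stages $j+1,\dots,d+1$. Bits of stages $1,\dots,d$ have weight $1/(2d)$, and bits of stage $d+1$ have weight $1/2$. A link costs the weighted sum of its bits, and links leaving junctions are free. Every route collects one bit per stage, so its cost lies in $[0,1]$.

For $j\le d+1$, let $U_j$ record two things for every round: all $d+1$ collected bits, and the route up to and including the link chosen by $a_j$. If the job exits earlier, $U_j$ records the whole route.

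**Lemma 7.** *The policy's expected cost is $1/2$ in every round. The law of $U_j$ depends on $(s,\tau,\delta)$ only through $s_1,\dots,s_{j-1}$.*

*Proof.* Averaged over the node's choice, the bit collected at any gate or at $w$ is fair. This follows from the identities
$$\theta\Big(1-\frac\theta2\Big)+\frac{(1-\theta)^2}2=\frac12,\qquad
\phi\Big(\frac12-\delta(1-\phi)\Big)+(1-\phi)\Big(\frac12+\delta\phi\Big)=\frac12 .$$
This remains true given earlier rounds and everything the current job has met so far. Therefore, once the job leaves $a_j$, the bits of stages $j,\dots,d+1$ are conditionally independent and fair. The same holds for those bits if it exits before $a_j$. Taking $j=1$ proves the first claim.

The past of $U_j$ determines the observations of $a_1,\dots,a_j$ and of the gates before stage $j$. It therefore determines their action distributions. Together with $s_1,\dots,s_{j-1}$, it also determines the means of their bits. All other recorded bits are fair, so the second claim follows by induction over rounds. ∎

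**Theorem 3.** *For every $d\ge1$, every $T$, and every silent policy with private randomness on $G_d$, some adaptive adversary forces*
$$\mathrm{Reg}\ge\frac1{512}\min\Big\{\frac T{d^3},\ \sqrt{NT}\Big\}.$$

*Proof.* Draw $s$ uniformly. It suffices to bound the regret on average over $s$, against a route determined by $s$ and $\tau$. By Lemma 7, the joint law of the $\theta_t(j)$ does not depend on $\tau$ or $\delta$.

*Case 1: the expected number of quiet rounds is at most $T/2$.* Then $\sum_j\mathbb E\sum_t\theta_t(j)\ge T/(2d)$, so some $j$ has $\mathbb E\sum_t\theta_t(j)\ge T/(2d^2)$. Consider the route that uses the open gates before stage $j$ and then exits through the closed gate. Its conditional mean cost in round $t$ is $1/2-\theta_t(j)/(4d)$. The regret is therefore at least $T/(8d^3)$.

*Case 2: the expected number of quiet rounds exceeds $T/2$.* We first show that $w$ receives few jobs in quiet rounds. Fix $t$. Let $E_j$ be the event that job $t$ reaches $a_j$ and that $\theta_t(i)\le1/d$ for all $i<j$.

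Both $E_j$ and the choice of $a_j$ are determined by $(s_1,\dots,s_{j-1},U_j)$, which is independent of $s_j$ by Lemma 7. Given $E_j$, the job therefore goes to the open gate with probability $1/2$. If it goes to the closed gate, then $E_{j+1}$ occurs with probability at most $1/d$. Hence
$$\Pr(\text{round }t\text{ is quiet and its job reaches }w)\le\Big(\frac{1+1/d}2\Big)^d\le e\,2^{-d}.\tag{3}$$

Let $Z_\tau\in[0,T]$ be the sum, over quiet rounds, of the probability that $w$ would choose link $1-\tau$. Let $\mathbb P_*$ be the joint law of $s$, the routes and the collected bits when $\delta=0$. This law does not depend on $\tau$. Since $Z_0+Z_1$ counts the quiet rounds, we can fix $\tau$ with $\mathbb E_*Z_\tau\ge T/4$.

Now set $\delta=\frac1{16}\min\{1,\sqrt{2^d/T}\}$, and let $\mathbb P$ be the resulting law. The conditional distributions defining $\mathbb P$ and $\mathbb P_*$ differ only in the bit collected at $w$ in quiet rounds. By the chain rule and (3),
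$$\mathrm{KL}(\mathbb P_*\|\mathbb P)\le e\,2^{-d}T\cdot\tfrac12\log\frac1{1-4\delta^2}\le8\delta^2\,2^{-d}T\le\frac1{32}.$$
Pinsker's inequality bounds the total variation distance by $1/8$. Thus $\mathbb EZ_\tau\ge T/8$.

The route through all open gates and link $\tau$ has expected total cost $T/2-(\delta/2)\,\mathbb EZ_\tau$. The regret is therefore at least $\delta T/16=\min\{T,\sqrt{2^dT}\}/256$. Since $2^d\ge N/4$, both cases give the stated bound. ∎

**Remark 2.** On $G_d$, the leading term in Theorems 1 and 2 is $O(d\sqrt T)$. Theorem 3 gives $\Omega(T/d^3)$ for exponentially many rounds, and $\Omega(2^{d/2}\sqrt T)$ thereafter. The latter is the rate of a bandit problem whose $N$ routes have unrelated costs.

## 8 Conclusion

Against an oblivious adversary, nodes that exchange no messages can route on any acyclic network at the centralized rate $O(\sqrt{MT\log N})$. Against an adaptive adversary, shared secret randomness preserves this rate, while private randomness can be exponentially worse.

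The upper bounds assume a known graph, deterministic links and a common round counter. The additive term has high degree in $M$, and the table in Theorem 2 comes from the probabilistic method. The results therefore establish what the available information permits, and a practical protocol would need further work. Reducing the additive term and allowing links with random outcomes remain open.

## Appendix A: Proof of Lemma 2

Direct differentiation gives $\nabla^2H(x)[h,h]=\sigma(h)^2$. Thus $H$ is convex and $R$ is strictly convex. The barrier ensures that $x^+$ exists and is positive.

Put $r_0=\sqrt\beta/2$, and suppose $\|h\|_x\le r_0$. Then $\varepsilon(h)\le1/2$. Both $a_e=h(e)/x(e)$ and $v_e=h(i(e))/x(i(e))$ lie in $[-1/2,1/2]$. For $s\in[0,1]$,
$$\nabla^2R(x+sh)[h,h]=\frac1\eta\sum_e\frac{x(e)(a_e-v_e)^2}{(1+sa_e)(1+sv_e)^2}+\beta\sum_e\frac{a_e^2}{(1+sa_e)^2}\ge\frac{\|h\|_x^2}4 .$$
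Taylor's formula gives $D(x+h,x)\ge\|h\|_x^2/8$.

If instead $\|h\|_x>r_0$, convexity along the ray gives $D(x+h,x)\ge r_0\|h\|_x/8>\rho\|h\|_x$. The objective is then positive, whereas it is zero at $h=0$. Hence $h^+=x^+-x$ satisfies $\|h^+\|_x\le r_0$, and
$$-\ell(h^+)-D(x^+,x)\le\rho\|h^+\|_x-\|h^+\|_x^2/8\le2\rho^2 .$$

Optimality of $x^+$ and the three-point identity give
$$\ell(x^+-u)=D(u,x)-D(u,x^+)-D(x^+,x).$$
Since $\ell(x-u)=-\ell(h^+)+\ell(x^+-u)$, the lemma follows. ∎

## Appendix B: Proof of Lemma 3

Write $p=p_x$, $\sigma=\sigma(h)$ and $\varepsilon=\varepsilon(h)$. The routes and weights chosen below do not depend on $h$.

**A representation using all routes.** Define
$$g_h(P)=\frac{d}{ds}\log p_{x+sh}(P)\Big|_{s=0}=\sum_{e\in P}\Big(\frac{h(e)}{x(e)}-\frac{h(i(e))}{x(i(e))}\Big).$$
This is linear in $h$, and $|g_h|\le2M\varepsilon$. Differentiating $\sum_Pp_{x+sh}(P)P=x+sh$ gives
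$$h=\sum_Pp(P)g_h(P)\,P .\tag{4}$$
Along a route drawn from $p$, the summands of $g_h$ are martingale differences. Therefore $\sum_Pp(P)g_h(P)^2=\sigma^2$.

Let $\omega(P)=\min_{e\in P}x(e)$, and set $q=2^{24}MA\eta$, so that $M^6q=\eta\beta$. Call $P$ *wide* if $\omega(P)\ge q$, and *narrow* otherwise. Split (4) as $h=h_1+h_2$, where $h_1$ collects the wide routes and $h_2$ the narrow ones. An empty class is skipped.

**Wide routes.** We use the following case of the theorem in [16]. Given finitely many vectors $v_i\in\mathbb R^M$ with $\Sigma=\sum_iv_iv_i^\top$, there are $\lambda_i\ge0$, at most $4M$ of them nonzero, such that $\Sigma/9\preceq\sum_i\lambda_iv_iv_i^\top\preceq\Sigma$.

Apply it to $\Sigma=\sum_{P\text{ wide}}p(P)PP^\top$. We obtain at most $4M$ wide routes $Q_k$ and weights $w_k>0$ with
$$\Sigma/9\preceq W:=\sum_kw_kQ_kQ_k^\top\preceq\Sigma .$$
Routes are 0–1 vectors, so comparing diagonals gives $\sum_kw_kQ_k\le x$ coordinatewise. Give $Q_k$ the weight $\nu_k=w_k/4+q/(16M)$. Every link on these routes has $x(e)\ge q$, so $\sum_k\nu_kQ_k\le x/2$.

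The vector $h_1$ lies in the range of $\Sigma$, which equals the range of $W$. Let $\vartheta=W^+h_1$, where $W^+$ is the pseudoinverse, and set $\alpha_k(h)=w_k\langle\vartheta,Q_k\rangle$. Then $\sum_k\alpha_kQ_k=h_1$. Put
$$I=\sum_k\alpha_k^2/w_k=\vartheta^\top W\vartheta=\langle\vartheta,h_1\rangle .$$
The Cauchy–Schwarz inequality gives $I^2\le\sigma^2\,\vartheta^\top\Sigma\vartheta\le9\sigma^2I$. Hence
$$\sum_{k\text{ wide}}\alpha_k^2/w_k\le9\sigma^2 .\tag{5}$$

**Narrow routes.** Among the vectors $\omega(P)P$ with $P$ narrow, choose a basis of their span with maximum volume. Write it as $\omega(Q_k)Q_k$, using at most $M$ new indices. By Cramer's rule, each of the original vectors is a combination of this basis with coefficients in $[-1,1]$. This is a barycentric spanner [7]. Moreover,
$$\sum_P\frac{p(P)}{\omega(P)}\le\sum_Pp(P)\sum_{e\in P}\frac1{x(e)}=M .$$
It follows that $h_2=\sum_k\alpha_k(h)Q_k$, with coefficients linear in $h$ and
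$$|\alpha_k(h)|\le2M^2\varepsilon\,\omega(Q_k).\tag{6}$$
Give these routes weights $\nu_k=\omega(Q_k)/(2M)$. Their total flow is at most $x/2$.

**Completing and rounding the menu.** Subtract the two weighted families from $x$. What remains is a nonnegative flow, which decomposes into at most $M$ routes with positive weights $\nu_k$. Add these routes with $\alpha_k=0$.

We now have $K\le6M$ and $\sum_k\nu_kQ_k=x$. We also have $\sum_k\alpha_kQ_k=h$. Summing these two identities over the links leaving $r$ gives $\sum_k\nu_k=1$ and $\sum_k\alpha_k=0$. This proves (b).

Set $m_k=\lceil6MT\nu_k\rceil$. Then $\mu_k\ge\frac T{T+1}\nu_k\ge\nu_k/2$. Thus $\mu$ is a mixture of $\nu$, with weight $T/(T+1)$, and another distribution on routes. This proves (a).

For wide entries, $\mu_k\ge w_k/8$ and $\mu_k\ge q/(32M)$. By (5),
$$\sum_{k\text{ wide}}\frac{\alpha_k^2}{\mu_k}\le72\sigma^2,\qquad
\Big(\frac{\alpha_k}{\mu_k}\Big)^2\le\frac{2304M\sigma^2}q\le\frac{\|h\|_x^2}{4096A}.$$

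For narrow entries, $\mu_k\ge\omega(Q_k)/(4M)$ and $\omega(Q_k)<q$. By (6),
$$\sum_{k\text{ narrow}}\frac{\alpha_k^2}{\mu_k}\le16M^6q\,\varepsilon^2=16\eta\beta\varepsilon^2,\qquad
\frac{|\alpha_k|}{\mu_k}\le8M^3\varepsilon\le\frac{\|h\|_x}{64\sqrt A}.$$
The two sums total at most $72\eta\|h\|_x^2$, which proves (c). The two pointwise bounds prove (d). ∎
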